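# Optimal investment with vanishing transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Merton problem with power or logarithmic utility in a Black–Scholes market with one risky asset, when the frictionless optimal weight lies in $(0,1)$. Proportional costs follow a deterministic lower semicontinuous function $k$ with values in $[0,1/2]$. Let $h$ be the largest 1-Lipschitz function below $k^{2/3}$. We show that an optimal strategy of finite variation exists if and only if $\int h^{-1/2}dt<\infty$. Up to additive and multiplicative constants independent of $k$, this integral is the expected trading volume of an optimal strategy.

For random costs the criterion fails. With logarithmic utility, existence can be lost for continuous costs that are independent of the price and vanish arbitrarily slowly, at a single time, with arbitrarily small probability.

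**Key words:** transaction costs – utility maximization – efficient friction – trading volume

**JEL Classification:** G11

**Mathematics Subject Classification (2020):** 91G10, 93E20, 60H30, 26A45

## 1 Introduction

In the frictionless model of Merton [Mer69], an agent keeps a constant fraction of wealth in the risky asset, and in general trades infinitely many shares to do so. Transaction costs restore finite volume. Guasoni [Gua02] used this effect to prove the existence of optimal strategies: costs bound the volume of admissible strategies, and the bound yields compactness.

His no-arbitrage hypothesis [Gua02, Definition 2.11] requires costs to stay away from zero, and for a Black–Scholes asset it requires nothing more. A nonvanishing spread is also assumed by Campi and Schachermayer [CS06] and Czichowsky and Schachermayer [CS16]. Guasoni and Schachermayer [GS04] showed that the asymptotic elasticity condition of [Gua02] cannot be dropped. Here we ask how far the condition on costs can be relaxed.

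Spreads that may vanish have been studied by Kühn and Molitor [KM22], who define the wealth of strategies of infinite variation, and by Kühn [Küh23], who proves a fundamental theorem for this larger class. Our question is when finite variation still suffices.

Small-cost asymptotics suggest an answer. For a constant cost $\varepsilon$, Gerhold, Guasoni, Muhle-Karbe and Schachermayer [GGMS14] find a long-run turnover of order $\varepsilon^{-1/3}$. For a small multiple of an Itô process, Kallsen and Muhle-Karbe [KMK17] formally derive a turnover rate proportional to $k_t^{-1/3}$. One might therefore expect the criterion to be $\int k^{-1/3}dt<\infty$. This is false, even for Lipschitz $k$. On the horizon $[0,1]$, the correct quantity is
$$
I(k)=\int_0^1\frac{dt}{\sqrt{h(t)}},\qquad h(t)=\inf_{s\in[0,1]}\big(|t-s|+k(s)^{2/3}\big).\tag{1}
$$

Our main result concerns one Black–Scholes asset, constant relative risk aversion, a Merton weight in $(0,1)$, and deterministic lower semicontinuous costs $0\le k\le1/2$. In this setting an optimal strategy exists exactly when $I(k)<\infty$, and $I(k)$ gives the order of its volume. For costs proportional to $|t-\tau|^\alpha$ the condition is $\alpha<3$. Costs proportional to the distance from the middle-thirds Cantor set admit no optimal strategy, although $k^{-1/3}$ is integrable.

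For random costs, which [Gua02] allows, a counterexample with logarithmic utility shows that no restriction on the speed at which costs vanish can replace the positive lower bound.

When costs vanish, admissibility no longer controls volume, so compactness has to come from optimality. We estimate the no-trade region for finitely many trading dates, uniformly in the dates and the costs. Its boundaries can be very irregular. We show that it nevertheless contains a curve of controlled variation which keeps a sufficient distance from both of them.

Section 2 presents the model, the main theorem and the approximation by finitely many dates. Section 3 bounds the volume of the approximating strategies. Section 4 proves both directions of the theorem. Section 5 gives examples and the counterexample for random costs.

## 2 The market model

Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)_{t\in[0,1]}$ satisfying the usual conditions. The riskless asset equals 1, and the risky asset is $X_t=\exp(\sigma B_t+(\mu-\sigma^2/2)t)$, with $\sigma>0$. Its bid and ask prices are $(1\mp k(t))X_t$. The utility function satisfies $U'(z)=z^{-\gamma}$, with $\gamma>0$.

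**Assumption 2.1.**

i) The Merton weight $\pi_*=\mu/(\gamma\sigma^2)$ belongs to $(0,1)$.

ii) $k:[0,1]\to[0,1/2]$ is a deterministic Borel function.

Part ii) is dropped in Section 5.3. A strategy is an adapted right-continuous process $\theta$ of finite variation, with $\theta_{0-}=0$. Its variation measure is $|D\theta|$, and $|D\theta|_t=|D\theta|[0,t]$. With initial capital 1, the cash position and the liquidation value are
$$
\varphi_t=1-\int_{[0,t]}X\,d\theta-\int_{[0,t]}kX\,d|D\theta|,\qquad V_t(\theta)=\varphi_t+\theta_tX_t-k(t)|\theta_t|X_t .
$$
This is the model of [Gua02], with positions recorded after each trade.

**Definition 2.2.** A strategy is *admissible* if $V_t(\theta)\ge0$ for all $t$. It is *optimal* if it maximizes $E[U(V_1(\theta))]$ among admissible strategies.

Borrowing and short sales are allowed. We write $\kappa=k^{2/3}$. The letters $c,C$ denote positive constants that depend only on $\mu,\sigma,\gamma$ and may change from line to line. Note that $1\le I(k)\le\infty$.

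**Theorem 2.3.** *Let Assumption 2.1 hold.*

i) *If $k$ is lower semicontinuous and $I(k)<\infty$, there is an optimal strategy with $E|D\theta|_1\le C\,I(k)$.*

ii) *If $\theta$ is optimal, then $I(k)<\infty$ and $1+E|D\theta|_1\ge c\,I(k)$.*

Strategies are only required to have finite variation almost surely, so ii) also excludes optimizers with non-integrable volume when $I(k)=\infty$.

### 2.1 Finitely many trading dates

Fix a finite set $\mathcal T\subset[0,1]$ of *dates*, containing 0 and 1. Let $\varphi>0$ be the cash position and $y\ge0$ the value of the risky position. We use the coordinate
$$
x=\log\frac y\varphi-\log\frac{\pi_*}{1-\pi_*}\in[-\infty,\infty),
$$
so that the risky weight is $\pi(x)=\pi_*e^x/(1-\pi_*+\pi_*e^x)$. Put
$$
r=\max_{s\in\mathcal T}\,(1-k(s))e^{-\mu(1-s)}\in[1-k(1),1].
$$

We define a value function backwards from $v(1,\varphi,y)=U(\varphi+ry)$. For consecutive dates $s<s'$ and $t\in(s,s')$, let
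$$
v(t,\varphi,y)=E[v(s',\varphi,yX_{s'}/X_t)].
$$
The same formula with $t=s$ defines $v(s+,\cdot)$. Then $v(s,\varphi,y)$ is the supremum of $v(s+,\cdot)$ over the positions in $(0,\infty)\times[0,\infty)$ reachable by one trade at time $s$. The use of $r$ in place of $1-k(1)$ avoids a boundary term at $y=0$.

Set $p=v_\varphi$, $q=v_y$, $R=q/p$ and $u=1-R$. Derivatives in $x$ are taken at fixed $\varphi$. The no-trade structure in the next lemma is classical (Constantinides [Con79]). What matters here is that the constants do not depend on $\mathcal T$ or $k$.

**Lemma 2.4.**

i) *$v$ is concave and $C^1$ in $(\varphi,y)$, and $R$ depends only on $(t,x)$. Moreover $c\le R\le C$ and, piecewise in $x$, $-\gamma\le p_x/p\le0$ and $0\le u_x\le C$.*

ii) *Between dates $u$ is smooth and*
$$
u_t+\tfrac{\sigma^2}2u_{xx}+\beta u_x+F(x,u)=0,\tag{2}
$$
*where $|\beta|\le C$ and $F(x,u)=\gamma\sigma^2(1-u)\big(\pi(x+\log(1-u))-\pi_*\big)$.*

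iii) *At a date $t<1$, $u(t+,\cdot)$ is strictly increasing, and $u(t,\cdot)$ is its truncation to $[-k(t),k(t)]$. Define*
$$
a(t)=\inf\{x:u(t+,x)\ge-k(t)\},\qquad b(t)=\inf\{x:u(t+,x)\ge k(t)\}.
$$
*Then $a(t)<\infty$, and the optimal trade moves $x$ to the nearest point of $[a(t),b(t)]$. It takes place at the price $RX_t$ and leaves $(p,q)$ unchanged.*

iv) *Under this policy, the final value of $\varphi+ry$ is the liquidation value.*

*Proof.* We use backward induction. Along with i)–iii), we show that $p,q$ are positive and homogeneous of degree $-\gamma$, that $p$ is nonincreasing in $y$, and that
$$
R(t,+\infty)\le1,\qquad 1\wedge re^{\mu(1-t)}\le R(t,-\infty)\le re^{\mu(1-t)}.\tag{3}
$$
These properties hold at $t=1$.

Concavity and homogeneity make the marginal rate of substitution $R$ a nonincreasing function of $x$. Euler's identity for $q$ and the equality $p_y=q_\varphi$ give
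$$
p_x/p=-\tilde\pi\,(\gamma+R_x/R),\qquad\tilde\pi=\pi(x+\log R).\tag{4}
$$
Thus $R_x\le0$ implies $p_x/p\ge-\gamma$, and $p_x\le0$ implies $u_x\le\gamma R$.

Let $s'$ be the first date after $t$, and $G=X_{s'}/X_t$. Before any trade at $t$ is taken into account,
$$
p(t,\varphi,y)=E[p(s',\varphi,yG)],\qquad q(t,\varphi,y)=E[G\,q(s',\varphi,yG)].
$$
Concavity, homogeneity and the monotonicity of $p$ are preserved. Since $R(s',\cdot)\in[1/2,3/2]$ and $\log p(s',\cdot)$ is $\gamma$-Lipschitz in $x$, we get $c\le R\le C$. The equations
$$
p_t+(\mu-\tfrac{\sigma^2}2)p_x+\tfrac{\sigma^2}2p_{xx}=0,\qquad q_t+\mu q+(\mu+\tfrac{\sigma^2}2)q_x+\tfrac{\sigma^2}2q_{xx}=0,
$$
together with (4), yield (2) with $\beta=\mu+\sigma^2/2+\sigma^2p_x/p-\sigma^2\tilde\pi$.

By (4), $p(s',\varphi,yG)/p(s',\varphi,y)\to G^{-\gamma}$ as $y\to\infty$. Hence
$$
R(t,+\infty)=e^{(\mu-\gamma\sigma^2)(s'-t)}R(s',+\infty),\qquad R(t,-\infty)=e^{\mu(s'-t)}R(s',-\infty).
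$$
This preserves (3), with $R(t,+\infty)<1$. It also shows that $R(t,\cdot)$ is nonconstant. As a ratio of Gaussian convolutions it is analytic, so it is strictly decreasing.

At a date $t$, the first-order conditions give the trade in iii), and $a(t)<\infty$ because $R(t+,+\infty)<1$. After a nonzero trade, the gradient of $v(t+,\cdot)$ is proportional to $(1,1\pm k(t))$. This holds even when $b(t)=-\infty$, since (3) gives $R(t+,-\infty)\ge1-k(t)$. Therefore the gradient of $v(t,\cdot)$ before the trade equals that of $v(t+,\cdot)$ after it, which proves iii) and the $C^1$ property. In the trading regions $p$ is a multiple of $(\varphi+(1\pm k(t))y)^{-\gamma}$, so it remains monotone. Maximization preserves concavity, and the truncation preserves (3).

Part iv) is clear if $r=1-k(1)$. Otherwise the maximum defining $r$ is attained at some $s<1$. By (3), $b(s)=-\infty$ and $a(t)=-\infty$ at all later dates, so the final risky position is zero. ∎

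### 2.2 Passage to the limit

Choose finite sets $\mathcal T_1\subset\mathcal T_2\subset\cdots$ such that $\{(t,k(t)):t\in\bigcup_n\mathcal T_n\}$ is dense in the graph of $k$. Let $(\varphi^n,\theta^n)$ be the policy of Lemma 2.4 for $\mathcal T_n$, liquidated at time 1, and let $V^n=V_1(\theta^n)$. Along this policy define
$$
Z^n=p,\qquad\tilde X^n=RX,\qquad N^n=\varphi^n+\theta^n\tilde X^n.
$$
The process $\tilde X^n$ is a shadow price, a device that goes back to Cvitanić and Karatzas [CK96] and is built from marginal rates of substitution in [GGMS14].

By Lemma 2.4, $Z^n$, $Z^n\tilde X^n$ and $Z^nN^n$ are continuous martingales, with $Z_1^n=U'(V^n)$, $N^n_0=1$ and $N^n_1=V^n$. Also $dZ^n/Z^n=\sigma(p_x/p)\,dB$ has a uniformly bounded integrand. From $Z_t^nN^n_t=E[(Z_1^n)^{1-1/\gamma}\mid\mathcal F_t]$ we obtain
$$
c\,(Z^n_t)^{-1/\gamma}\le N^n_t\le C\,(Z^n_t)^{-1/\gamma}.\tag{5}
$$
In particular $c\le Z_0^n\le C$, and every positive or negative moment of $V^n$ is bounded in $n$.

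**Proposition 2.5.** *Along a subsequence, $V^n$ converges a.s. to some $\hat V>0$. There are a probability $Q\sim P$ and a continuous $Q$-martingale $\tilde X$, with $|\tilde X_t/X_t-1|\le k(t)$ for all $t$, such that:*

i) *An admissible $\theta$ is optimal if and only if $V_1(\theta)\ge\hat V$ a.s., and then equality holds.*

ii) *The process $N_t=E_Q[\hat V\mid\mathcal F_t]$ satisfies $E[\sup_tX_t/N_t]\le C$.*

iii) *If $\theta$ is optimal, then $\varphi+\theta\tilde X=N$. There is a constant $c_0>0$ such that $(\varphi^n,\theta^n)\to(\varphi,\theta)$ in $dt\,dP$-measure on every time interval where $\sup_xu^n_x\le c_0$ for all large $n$.*

*Proof.* For $n\le m$, the strategy $\theta^n$ trades only at dates where $\tilde X^m$ lies in the spread. Hence $E[U'(V^m)(V^n-V^m)]\le0$, and
$$
0\le E\big[U(V^m)+U'(V^m)(V^n-V^m)-U(V^n)\big]\le E[U(V^m)]-E[U(V^n)].
$$
The bounded sequence $E[U(V^n)]$ is therefore convergent. Strict concavity and the moment bounds imply that $V^n$ is Cauchy in probability, with a positive limit $\hat V$.

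Pass to a subsequence along which the convergence is almost sure and the constants $r_n$ converge. Then $Z^n$ and $Z^n\tilde X^n$ converge in $L^2$ to positive continuous martingales $Z$ and $Z\tilde X$. We have $Z_1=U'(\hat V)$, and $dQ/dP=Z_1/Z_0$ satisfies $E_Q[\hat V]=1$. The bound on $\tilde X$ holds at all dates, and extends to all times by continuity and density. Part ii) follows from (5) and Doob's inequality.

For admissible $\theta$, integration by parts gives
$$
0\le V_t(\theta)\le\varphi_t+\theta_t\tilde X_t=G_t-\Gamma_t,\qquad G=1+\int\theta_-\,d\tilde X,
$$
with $\Gamma\ge0$ nondecreasing. So $G$ is a $Q$-supermartingale and $E_Q[V_1(\theta)]\le1$. The tangent inequality at $\hat V$ gives $E[U(V_1(\theta))]\le E[U(\hat V)]=\lim_nE[U(V^n)]$, with equality only if $V_1(\theta)=\hat V$. This proves i). In the case of equality, $\Gamma=0$ and $G=N$.

For $\theta^n$, the nonnegative $Q$-supermartingale $G^n_t-E_Q[V^n\mid\mathcal F_t]$ has initial expectation $1-E_Q[V^n]\to0$. Thus $G^n\to N$ and $\Gamma^n\to0$ uniformly in probability. If $\theta$ is optimal, it follows that $\int(\theta^n-\theta)^2d\langle\tilde X\rangle\to0$ in probability.

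The diffusion coefficient of $\tilde X^n$ is $\sigma\tilde X^n(1-u^n_x/R^n)$. For small $c_0$, it is at least $\sigma\tilde X^n/2$ on the interval considered. It converges in measure to that of $\tilde X$, because the Brownian integrands of $Z^n$ and $Z^n\tilde X^n$ converge in $L^2$. Hence $\theta^n\to\theta$ in measure on that interval, and $\varphi^n=G^n-\Gamma^n-\theta^n\tilde X\to\varphi$. ∎

**Remark 2.6.** The same argument applies from any date and any initial position with $\varphi>0$ and $y\ge0$. It shows that $v^n$ converges there to the value over all admissible strategies.

## 3 Compactness of maximizing strategies

The goal of this section is the following estimate.

**Proposition 3.1.** *For every $n$, $E|D\theta^n|_1\le C\,I(k)$.*

We fix $n$, drop it from the notation, and assume $I(k)<\infty$. The proof needs a lower bound on the width of the no-trade interval and an upper bound on its displacement. Both come from comparing $u$ at two points, since such comparisons survive truncation. The first one adapts the two-point method for gradient estimates, due to Kruzhkov (see Andrews and Clutterbuck [AC09]).

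**Lemma 3.2.** *If $t'$ is a date and $t<t'$, then for all $x$*
$$
u_x(t+,x)\le C\Big(\frac{k(t')}{\sqrt{t'-t}}+t'-t\Big).
$$

*Proof.* Fix $x$, and let $G(s,z)=u(s,x+z)-u(s,x-z)$ for $z\ge0$. The function $F$ is Lipschitz on the relevant range, and $u_x\ge0$. Hence (2) gives, between dates,
$$
G_s+\tfrac{\sigma^2}2G_{zz}+C(G_z+G+z)\ge0.
$$
At dates $G(s,\cdot)\le G(s+,\cdot)$. Also $G(s,0)=0$ and $G(t',\cdot)\le2k(t')$.

For $z\le1$, let $\xi_s=z+\sigma(B_s-B_t)+C(s-t)$, stopped at its first zero $\tau$. Itô's formula yields
$$
G(t+,z)\le C\Big(k(t')P(\tau>t')+\int_t^{t'}E[\xi_s]\,ds\Big).
$$
The reflection principle and Girsanov's theorem give $P(\tau>s)\le Cz/\sqrt{s-t}$. Consequently $E[\xi_s]=z+CE[\tau\wedge s-t]\le Cz$. Divide by $z$ and let $z\downarrow0$. ∎

For the second comparison, write
$$
F(x,u(t,x))=g(x)+\lambda(t,x)u(t,x),\qquad g(x)=\gamma\sigma^2(\pi(x)-\pi_*),\tag{6}
$$
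where $\lambda=\int_0^1F_u(x,\omega u)\,d\omega$. The derivatives of $F$ up to order two are bounded on the relevant range, and so is $u_x$. Thus $|\lambda|\le C$ and $|\lambda_x|\le C_1$ for a constant $C_1$. A direct computation gives
$$
e^{-z}\le-g(-z)/g(z)\le e^z\qquad(z>0).\tag{7}
$$

The Merton weight need not lie in the no-trade interval. The next lemma limits how far the agent buys beyond that weight when a sale is to follow.

**Lemma 3.3.** *There is a constant $\Lambda$, depending only on $\mu,\sigma,\gamma$, such that for dates $t<t'<1$ and real $x_0$:*

i) *if $x_0\ge b(t')\vee0$, then $u(t+,x_0+\Lambda(t'-t))\ge0$;*

ii) *if $x_0\le a(t')\wedge0$, then $u(t+,x_0-\Lambda(t'-t))\le0$.*

*In addition, $u(t+,\Lambda)\ge0$ for all $t<1$.*

*Proof.* Let $K(s)=1+C_1(1-s)$, and choose $\Lambda\ge\sup|\beta|+\sigma^2K(0)$. For $s\le t'$ put
$$
x_\pm=x_0+\Lambda(t'-s)\pm z,\qquad H_\pm=e^{\pm K(s)z}u(s,x_\pm),\qquad H=H_++H_-.
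$$
The function $H(s,z)$ is even in $z$. We show backwards in time that $H\ge0$, and i) follows by taking $z=0$.

Let $z\ge0$. At $s=t'$ we have $u(t',x_+)=k(t')$ and $u(t',x_-)\ge-k(t')$, so $H\ge0$.

Truncation preserves this inequality. Write $u_\pm=u(s+,x_\pm)$, so that $u_+\ge u_-$. If $u_-\ge0$ there is nothing to check. Otherwise $u_+\ge e^{-2Kz}|u_-|$ implies $u_+\wedge k\ge e^{-2Kz}(|u_-|\wedge k)$.

Between dates, with $\mathcal L=\partial_s+\frac{\sigma^2}2\partial_{zz}$, equations (2) and (6) give
$$
\mathcal LH=\sum_\pm e^{\pm Kz}\big[(\sigma^2K-\beta-\Lambda)u_x-g-\lambda u\big](s,x_\pm)+\tfrac{\sigma^2K^2}2H-C_1z(H_+-H_-).
$$
The terms in $u_x$ are nonpositive. Since $g$ is increasing and $x_\pm\ge\pm z$, (7) gives $\sum_\pm e^{\pm Kz}g(x_\pm)\ge0$. With $\lambda_\pm=\lambda(s,x_\pm)$,
$$
\lambda_+H_++\lambda_-H_-=\tfrac12(\lambda_++\lambda_-)H+\tfrac12(\lambda_+-\lambda_-)(H_+-H_-).
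$$
Therefore
$$
\mathcal LH\le C|H|+C_1z\big(|H_+-H_-|-(H_+-H_-)\big).
$$
By monotonicity of $u$, we can have $H_+<H_-$ only if both are negative, and then $|H_+-H_-|\le|H|$. Thus, for all real $z$,
$$
\mathcal LH\le\psi H,\qquad\psi=C(1+|z|)\operatorname{sign}H.
$$
Along $z+\sigma(B_\cdot-B_s)$, the process $e^{-\int\psi}H$ is a local supermartingale up to the next date. It is dominated by an integrable variable, because $|H|\le Ce^{K(0)|z|}$. Its final value is nonnegative, so $H(s,z)\ge0$.

Part ii) is the same argument for $-u(s,-x)$, as (7) is symmetric. The last assertion follows by taking $t'=1$ and $x_0=0$, since $u(1,\cdot)=1-r\ge0$. ∎

Lemma 3.2 is useful only if another cheap date lies ahead. We next measure the distance from the dates where this fails.

**Lemma 3.4.** *There is a piecewise linear, 1-Lipschitz function $\varrho:[0,1]\to[0,1]$, vanishing only at dates, with $\int_0^1\varrho^{-1/2}dt\le C\,I(k)$ and the following property. With $w=c\sqrt\varrho$, at every date $t<1$,*
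$$
u(t+,x)\ge0\ \Rightarrow\ x\ge a(t)+w(t),\qquad u(t+,x)\le0\ \Rightarrow\ x\le b(t)-w(t).\tag{8}
$$

*Proof.* Call a closed dyadic interval $J\subset[0,1]$ *cheap* if it contains a date $s$ with $\kappa(s)\le|J|$, and let $e_J$ be the last such date. Let $\varrho$ be the distance from the finite set $\{e_J:J\text{ cheap}\}$, which contains 1.

On a cheap interval $h\le2|J|$. Summing a geometric series,
$$
\sum_{J\text{ cheap}}|J|^{1/2}=\int_0^1\sum_{J\ni t,\ J\text{ cheap}}|J|^{-1/2}\,dt\le C\,I(k).
$$
Suppose $\varrho(t)=|t-e_J|$. Either $\varrho(t)\le|J|$, or $h(t)\le\varrho(t)+|J|\le2\varrho(t)$. Hence
$$
\varrho(t)^{-1/2}\le\sqrt2\,h(t)^{-1/2}+\sum_{J\text{ cheap}}|t-e_J|^{-1/2}1_{\{|t-e_J|\le|J|\}},
$$
and integration gives the first claim.

If $\varrho(t)=0$, then (8) follows from strict monotonicity. Let $t$ be a date with $\varrho(t)>0$. Then $\kappa(t)>0$, since otherwise $t=e_J$ for small $J\ni t$. Choose $J\ni t$ with $\kappa(t)\le|J|<2\kappa(t)$. We have $\varrho(t)\le e_J-t\le2\kappa(t)$ and $\kappa(e_J)\le2\kappa(t)$. Lemma 3.2 with $t'=e_J$ gives $u_x(t+,\cdot)\le Ck(t)/\sqrt{\varrho(t)}$, which implies (8). ∎

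We can now place a curve well inside the no-trade region.

**Lemma 3.5.** *There is a deterministic step function $m$, with $m_{0-}=0$, values in $[-\infty,\Lambda]$ and jumps only at dates, such that $\operatorname{Var}(e^m)\le C\,I(k)$ and*
$$
a(t)+\tfrac12w(t)\le m_t\le b(t)-\tfrac12w(t)\qquad\text{at all dates }t<1.
$$

*Proof.* Put $a_*=a+w/2$ and $b_*=b-w/2$. By (8), $a_*\le b_*$, and by the last assertion of Lemma 3.3, $a_*\le\Lambda$. Let $A(t)=\Lambda t+\operatorname{Var}(w;[0,t])$. Since $|w'|\le C\varrho^{-1/2}$, we have $A(1)\le C\,I(k)$.

For dates $t<t'<1$, Lemma 3.3 and (8) give $a(t)+w(t)\le(b(t')\vee0)+\Lambda(t'-t)$, and the symmetric inequality. Consequently
$$
a_*(t)\le(b_*(t')\vee0)+A(t')-A(t),\qquad b_*(t)\ge(a_*(t')\wedge0)-A(t')+A(t).\tag{9}
$$

Let $m_t$ be the projection of $m_{t-}$ onto $[a_*(t),b_*(t)]$. Consider a maximal run of dates over which $m$ does not increase, and suppose that $m^+$ falls during it. The run starts from a value $a_*(t)>0$, set by the preceding increase. It ends at a value $b_*(t')$, set by its last decrease. By (9), $m^+$ falls by at most $A(t')-A(t)$.

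Different runs give disjoint intervals $[t,t']$, so the total decrease of $m^+$ is at most $A(1)$. The same holds for $m^-$, and (9) shows that $m$ never leaves $-\infty$ once there. The variation of a bounded function is at most its range plus twice its variation in either one direction. The claim follows from $e^m=e^{m^+}+e^{-m^-}-1$. ∎

It remains to apply Itô's formula to a convex function of the displacement. For bands of fixed width this is a standard way to bound volume (see Bouchard and Muhle-Karbe [BM22]).

*Proof of Proposition 3.1.* Let $Y_t=e^{x_t}$ along the optimal policy. A purchase lowers $\varphi$ and a sale raises it, so at each date $t<1$,
$$
|\Delta\theta_t|\le C|\Delta Y_t|\,\varphi_{t-}/X_t\le C|\Delta Y_t|\,N_t/X_t .
$$
The final sale is at most $CN_1/X_1$. By (5), $N/X\le C\mathcal E$, where $\mathcal E$ is an exponential martingale with uniformly bounded Brownian integrand. With $dP'=\mathcal E_1dP$, we obtain
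$$
E|D\theta|_1\le C+C\,E'\sum_{t<1}|\Delta Y_t|.\tag{10}
$$
Under $P'$, between dates, $Y$ has volatility $\sigma$ and a bounded drift rate. Purchases stop at $e^{a(t)}\le e^\Lambda$, so $Y_t\le e^\Lambda\sup_{s\le t}X_t/X_s$ has bounded moments.

Write $\xi=e^m$ and set
$$
\Phi=\sqrt{(Y-\xi)^2+\xi^2\varrho}.
$$
Between dates, if $\xi>0$, then $\Phi\ge\xi\sqrt\varrho$ and $Y^2\le2\Phi^2/\varrho$. Hence
$$
|\Phi_Y|\le1,\qquad|\Phi_t|\le\frac{\xi}{2\sqrt\varrho},\qquad Y^2\Phi_{YY}=\frac{Y^2\xi^2\varrho}{\Phi^3}\le\frac{2\xi}{\sqrt\varrho}.
$$
If $\xi=0$, then $\Phi=Y$. In both cases the $P'$-drift of $\Phi$ is at most $C(Y+\varrho^{-1/2})$.

At a date, first update $\xi$, which changes $\Phi$ by at most $\sqrt2|\Delta\xi|$. By Lemma 3.5, the trade then moves $Y$ towards $\xi$, within the region $|Y-\xi|\ge c\,\xi\sqrt\varrho$. It therefore lowers $\Phi$ by at least $c|\Delta Y|$. As $\Phi\ge0$, Itô's formula gives
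$$
c\,E'\sum_{t<1}|\Delta Y_t|\le C\Big(1+\operatorname{Var}(\xi)+\int_0^1\varrho^{-1/2}dt\Big)\le C\,I(k).
$$
Together with (10), this completes the proof. ∎

## 4 Existence of optimal strategies

### 4.1 Sufficiency of the integral condition

Once volume is bounded, we can follow the direct method of [Gua02]. The proof of Lemma 3.4 there gives the following statement, after passing to right-continuous versions.

**Lemma 4.1 ([Gua02]).** *Let $(L^n,M^n)$ be pairs of nonnegative, nondecreasing, right-continuous adapted processes with $\sup_nE[L_1^n+M_1^n]<\infty$. Some sequence of forward convex combinations converges a.s., weakly as measures on $[0,1]$, to a pair $(L,M)$ of the same kind.*

*Proof of Theorem 2.3 i).* By Proposition 3.1, the lemma applies to the cumulative purchases and sales of $\theta^n$. Let $\theta=L-M$. Then $\theta\ge0$ and $\theta_1=0$, and Fatou's lemma gives $E|D\theta|_1\le C\,I(k)$. Moreover
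$$
\varphi_t\ge1-\int_{[0,t]}(1+k)X\,dL+\int_{[0,t]}(1-k)X\,dM.
$$
The function $(1+k)X$ is lower semicontinuous, and $(1-k)X$ is upper semicontinuous. At $t=1$ and at continuity points of $(L,M)$, the right-hand side therefore dominates the upper limit of the convex combinations of $\varphi_t^n$. Thus $\varphi\ge0$ by right-continuity, and $\varphi_1\ge\hat V$. So $\theta$ is admissible, and it is optimal by Proposition 2.5. ∎

### 4.2 Necessity of the integral condition

Variation can disappear in a limit, so a lower bound on the volume of $\theta^n$ would not suffice. We use time averages of the risky weight, which do pass to the limit.

Let $u_s=1-\tilde X^n_s/X_s$, and let $\pi^n_s$ be the risky weight of $\theta^n$. The process $u$ is continuous, and $|u_s|\le k(s)$ at dates. By (2) and (6),
$$
du_s=\big(-\gamma\sigma^2(\pi^n_s-\pi_*)+e_s\big)ds+\sigma u_x\,dB_s,\qquad|e_s|\le C(|u_s|+u_x).\tag{11}
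$$
This also holds while $\theta^n=0$, with $u_x=0$. The drift is bounded, so $|u_s|\le k(t')+C(t'-s)$ for every date $t'\ge s$. With Lemma 3.2, for dates $t<t'$ we get
$$
\int_t^{t'}|e_s|\,ds\le C\big(k(t')\sqrt{t'-t}+(t'-t)^2\big),\tag{12}
$$
and hence
$$
\Big|E\Big[\int_t^{t'}(\pi^n_s-\pi_*)\,ds\,\Big|\,\mathcal F_t\Big]\Big|\le C\big(k(t)+k(t')+(t'-t)^2\big).\tag{13}
$$

**Definition 4.2.** A *chain* is a sequence $t_0<\dots<t_j$ in $\bigcup_n\mathcal T_n$ with $t_i-t_{i-1}\ge\kappa(t_{i-1})\vee\kappa(t_i)$ for all $i$.

**Lemma 4.3.** *There is a constant $\ell_0>0$, depending only on $\mu,\sigma,\gamma$, with the following property. Let $\theta$ be optimal, and let $t_0<t_1<t_2$ be a chain with $\ell=t_1-t_0\le\ell_0$ and $\ell'=t_2-t_1\le4\ell$. Then $\nu=|D\theta|(t_0,t_2]\,X_{t_0}/N_{t_0}$ satisfies*
$$
E[\nu\wedge1\mid\mathcal F_{t_0}]\ge c\sqrt\ell.
$$

*Proof.* By Lemma 3.2, for large $n$ we have $u^n_x\le C\sqrt\ell$ on $[t_0,t_1-\ell^2]$ and on $J=[t_1,t_2-\ell'^2]$. For small $\ell_0$, Proposition 2.5 iii) applies on both intervals.

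On them $(\varphi,\theta)$ is therefore a.e. nonnegative, and it is nonzero because $N>0$. By right-continuity the same holds at $t_0$. The weights $\pi^n$ converge in measure on $J$ to the weight $\pi$ of $\theta$. Bounded convergence in (13) gives
$$
\Big|E\Big[\frac1{|J|}\int_J(\pi_s-\pi_*)\,ds\,\Big|\,\mathcal F_{t_1}\Big]\Big|\le C\sqrt\ell.\tag{14}
$$

Let $\pi^0_s$ be the weight of the portfolio that does not trade after $t_0$. Let $\Omega_0$ be the event that $X_s/X_{t_0}\in[1/2,2]$ throughout $[t_0,t_2]$, so that $P(\Omega_0^c\mid\mathcal F_{t_0})\le C\ell$.

On $\Omega_0$, the untraded portfolio is worth at least $N_{t_0}/3$. Its cash and risky values differ from those of $\theta$ by at most $5\nu N_{t_0}$ in total. Hence
$$
|\pi_s-\pi^0_s|\le C(\nu\wedge1)+1_{\Omega_0^c}\qquad\text{for a.e. }s\in J.
$$
Also $E[|\pi_s^0-\pi^0_{t_1}|\mid\mathcal F_{t_1}]\le C\sqrt\ell$ on $J$. With (14), we find a constant $C_2$ such that
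$$
\big(|\pi^0_{t_1}-\pi_*|-C_2\sqrt\ell\big)^+\le C\,E\big[\nu\wedge1+1_{\Omega_0^c}\mid\mathcal F_{t_1}\big].\tag{15}
$$

Choose a large constant $K$, and then $\ell_0\le K^{-2}$. If $\pi_{t_0}\ge\pi_*$, the left-hand side of (15) is at least $\sqrt\ell$ when $\log(X_{t_1}/X_{t_0})\ge K\sqrt\ell$. If $\pi_{t_0}<\pi_*$, the same holds when $\log(X_{t_1}/X_{t_0})\le-K\sqrt\ell$. Each event has conditional probability at least $c$. Conditioning (15) on $\mathcal F_{t_0}$ gives $E[\nu\wedge1\mid\mathcal F_{t_0}]\ge c\sqrt\ell-C\ell$. Decreasing $\ell_0$ concludes the proof. ∎

A selection argument of Vitali type provides enough such triples.

**Lemma 4.4.** *For every finite $I_0<I(k)$ there is a chain whose gaps $\ell_i=t_i-t_{i-1}$ satisfy $4+3\sum_i\sqrt{\ell_i}\ge I_0$.*

*Proof.* The functions $h_n(t)=\min_{s\in\mathcal T_n}(|t-s|+\kappa(s))$ decrease to $h$. Choose $n$ with $\int h_n^{-1/2}dt\ge I_0$.

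Examine the points of $\mathcal T_n$ in order of increasing $\kappa$. Keep $t$ if its distance from each point already kept is at least $\kappa(t)$. The resulting set $S$ is a chain, and $\operatorname{dist}(t,S)\le\kappa(t)$ on $\mathcal T_n$. It follows that $\operatorname{dist}(\cdot,S)\le h_n$, and so
$$
I_0\le\int_0^1\operatorname{dist}(t,S)^{-1/2}dt\le4+2\sqrt2\sum_i\sqrt{\ell_i}.\qquad∎
$$

*Proof of Theorem 2.3 ii).* Take the chain of Lemma 4.4. The indices with $\ell_{i+1}>4\ell_i$ contribute at most half of $\sum_i\sqrt{\ell_i}$. The last index and those with $\ell_i>\ell_0$ contribute at most $1+\ell_0^{-1/2}$. Among the remaining indices, those of a suitable parity satisfy $\sum\sqrt{\ell_i}\ge I_0/12-C$, and their intervals $(t_{i-1},t_{i+1}]$ are disjoint.

For each of them, Lemma 4.3 and the inequality $e^{-z}\le1-(z\wedge1)/2$ give
$$
E[e^{-\nu_i}\mid\mathcal F_{t_{i-1}}]\le e^{-c\sqrt{\ell_i}}.
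$$
Let $\Xi=\sup_tX_t/N_t$, so that $\sum\nu_i\le\Xi\,|D\theta|_1$. Conditioning successively and letting $I_0\uparrow I(k)$,
$$
E\big[\exp(-\Xi\,|D\theta|_1)\big]\le Ce^{-cI(k)}.
$$
The left-hand side is positive, so $I(k)<\infty$.

Markov's inequality now gives $P(\Xi|D\theta|_1\le cI(k)/2)\le Ce^{-cI(k)/2}$. Since $E[\Xi]\le C$, we conclude that $P(|D\theta|_1\ge cI(k))\ge1/2$ whenever $I(k)$ exceeds a constant. For smaller $I(k)$ the claimed bound is trivial. ∎

## 5 Examples and Counterexamples

### 5.1 Isolated zeros

Let $S\subset[0,1]$ be closed and nonempty, and let $k=\frac12\operatorname{dist}(\cdot,S)^\alpha$ with $\alpha>0$. Up to constants depending on $\alpha$,
$$
h(t)\asymp\operatorname{dist}(t,S)^{\max(1,\,2\alpha/3)}.\tag{16}
$$
For the upper bound take $s=t$ or $s\in S$ in (1). For the lower bound, note that either $|t-s|$ or $\operatorname{dist}(s,S)$ is at least $\operatorname{dist}(t,S)/2$.

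**Corollary 5.1.** *Let Assumption 2.1 hold.*

i) *For $k(t)=\frac12|t-\tau|^\alpha$, with $\tau\in[0,1]$ and $\alpha>0$, an optimal strategy exists if and only if $\alpha<3$.*

ii) *If $k\in C^3[0,1]$ and $k(0),k(1)>0$, an optimal strategy exists if and only if $k''>0$ at every zero of $k$.*

*Proof.* Part i) follows from (16) and Theorem 2.3. For ii), note that $I$ is nonincreasing in $k$, and that its finiteness is unaffected by constant factors in $k$. If all zeros are nondegenerate, there are finitely many, and $k$ dominates a multiple of the squared distance from them. At a degenerate zero $\tau$ we have $k(t)=O(|t-\tau|^3)$. ∎

### 5.2 Failure of the cube-root criterion

**Example 5.2.** Let $S$ be the symmetric Cantor set with contraction ratio $\rho<1/2$, and let $k=\frac12\operatorname{dist}(\cdot,S)$. Summing over the gaps of $S$,
$$
I(k)\asymp\sum_n2^n\rho^{n/2},\qquad\int_0^1k^{-1/3}dt\asymp\sum_n2^n\rho^{2n/3}.
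$$
An optimal strategy exists exactly when $\rho<1/4$, that is, when $S$ has dimension less than $1/2$. For $\rho=1/3$ the second series converges, but there is no optimal strategy.

The volume estimate is also informative for positive costs.

**Example 5.3.** Let $k=\varepsilon\in(0,1/2]$ at the times $j/n$, and $k=1/2$ elsewhere. Then $I(k)\asymp\min(\sqrt n,\varepsilon^{-1/3})$. This is the order of $1+E|D\theta|_1$ for the optimizer of Theorem 2.3, uniformly in $n$ and $\varepsilon$.

### 5.3 The edge of the condition for random costs

Theorem 2.3 relies on the agent knowing future costs. Without that knowledge, small risks about future liquidity can produce infinitely many trades of a fixed size.

**Theorem 5.4.** *Let $U=\log$ and $\pi_*\in(0,1)$. Let $\eta\in(0,1)$, and let $f:[0,1]\to[0,1/2]$ be continuous and nondecreasing, vanishing exactly at 0. On a suitable filtered space there are a time $\tau\in(0,1)$ and a continuous adapted cost process $k$, with values in $[0,1/2]$ and independent of $X$, such that:*

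i) *with probability $1-\eta$, $\min_tk_t>0$;*

ii) *on the remaining event, $k_t\ge f(|t-\tau|)$ for all $t$;*

iii) *no optimal strategy exists.*

For $f(s)=s/2$, every path of $k$ has $I(k)<\infty$. Each path would thus admit an optimal strategy if it were known in advance.

The construction alternates between two scenarios which call for different portfolios. Fix $\tau\in(0,1)$ with $\mu(1-\tau)<1/4$.

**Lemma 5.5.** *There is $\varepsilon_1\in(0,1/4]$ such that the following holds for $0<\varepsilon\le\varepsilon_1$ and $t_*\le\tau$ with $\mu(1-t_*)\le1/4$. Let $\Psi(\pi)$ be the maximal expected logarithm from the position $(1-\pi,\pi)$ at time $t_*$, for $|\pi|\le1/\varepsilon$. Consider either of the cases*

a) *$k(t)=\varepsilon+\mu(t-t_*)$, with $\mathcal B=\{|\pi|\ge\pi_*/8\}$;*

b) *$k(t)=\varepsilon$, with $\mathcal B=\{\pi\le\pi_*/4\}$.*

*Then $\Psi$ attains its maximum in $[0,1]$, and $\Psi\le\max\Psi-\varepsilon\pi_*/12$ on $\mathcal B$.*

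*Proof.* In case a), both martingales $(1\pm\varepsilon)X_te^{-\mu(t-t_*)}$ lie in the spread. Hence $E[V_1]\le1-\varepsilon|\pi|$. Jensen's inequality and immediate liquidation give $\Psi(\pi)=\log(1-\varepsilon|\pi|)$, and the claim follows.

In case b), let $\delta=\varepsilon^{2/3}$ and include $t_*$ and $t_*+\delta$ among the dates. Start the policy of Lemma 2.4 at $t_*$ from a weight in $[0,\pi_*/2]$. Let $\rho$ be the first time at which it buys or its weight reaches $3\pi_*/4$, capped at $t_*+\delta$. By (11) and (12),
$$
u_{t_*}\le E\big[u_\rho-\tfrac\mu4(\rho-t_*)\big]+C\varepsilon^{4/3}.
$$
If a purchase occurs at $\rho$, then $u_\rho=-\varepsilon$. If $\rho=t_*+\delta$, the bracket is at most $\varepsilon-\mu\delta/4$, which is below $-\varepsilon$ for small $\varepsilon$. The remaining case needs a price rise of fixed size, so it has probability at most $C\delta$, and the bracket is then at most $\varepsilon+C\delta$. Thus $u_{t_*}\le-\varepsilon/2$ for small $\varepsilon$.

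For logarithmic utility, Euler's identity reads $p\,(\varphi+Ry)=1$. Hence the derivative of $\pi\mapsto v^n(t_*,1-\pi,\pi)$, which equals $-pu$, is at least $\varepsilon/3$ on $[0,\pi_*/2]$. By Lemma 3.3 it is nonpositive on $[\pi(\Lambda),1)$. By Remark 2.6, the corresponding bounds on increments hold for $\Psi$. Since $\Psi$ is concave, the claim follows. ∎

*Proof of Theorem 5.4.* Let $\varepsilon_n=\varepsilon_1/n$. Let $\zeta$ take values in $\{1,2,\dots,\infty\}$ and be independent of $B$, with $P(\zeta=\infty)=\eta$ and $p_n=P(\zeta=n)$ proportional to $2^{-n^2}$. Choose $s_n\uparrow\tau$ strictly, with $\mu(1-s_1)\le1/4$, so fast that $f(\tau-s_n)\le\varepsilon_n$ and
$$
d_n:=nf(\tau-s_n)+\sqrt{\tau-s_n}+\sum_{n<j<\infty}p_j=o(p_n\varepsilon_n).\tag{17}
$$
Let $t_n$ be the midpoint of $[s_n,s_{n+1}]$.

On $[0,\tau]$, let $k^\infty$ be the maximum of $f(\tau-t)$ and the tent functions with base $[s_n,s_{n+1}]$ and height $\varepsilon_n$ at $t_n$. After $\tau$, let $k^\infty(t)=f(t-\tau)\vee\mu(t-\tau)$. On $\{\zeta=\infty\}$ set $k=k^\infty$.

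On $\{\zeta=n\}$ set $k=k^\infty$ up to $t_n$. Then continue as in Lemma 5.5 with $(t_*,\varepsilon)=(t_n,\varepsilon_n)$, using case a) for even $n$ and case b) for odd $n$. Denote the corresponding objects by $\Psi_n$ and $\mathcal B_n$. The agent observes $B$, and learns at $t_n$ whether $\zeta=n$. The process $k$ is continuous and satisfies i) and ii).

Suppose that $\theta$ is optimal. Its wealth $W=\varphi+\theta X$ is a nonnegative supermartingale under the risk-neutral measure, and $W_1>0$. Hence $\inf_tW_t>0$, and the weight $\theta X/W$ has finite left limits. The supermartingale property also gives the frictionless bound
$$
E[\log(W_t/W_s)\mid\mathcal F_s,\zeta]\le C(t-s),\tag{18}
$$
and the same bound with $W_{t-}$ in place of $W_t$.

Let $\pi$ be the weight of $\theta$ on $\{\zeta=\infty\}$, regarded as a process adapted to $B$. It is also the weight of $\theta$ before $t_n$ on $\{\zeta\ge n\}$. Put
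$$
A_n=\{|\pi_{s_n}|\le n\},\qquad E_n=\{\pi_{t_n-}\in\mathcal B_n\}.
$$
Outside $E_n\cup E_{n+1}$ we have $|\pi_{t_n-}-\pi_{t_{n+1}-}|\ge\pi_*/8$. As $\pi$ has a finite left limit at $\tau$,
$$
P(A_n)\to1,\qquad P(E_n\cup E_{n+1})\to1.\tag{19}
$$

On $A_n\cap\{\zeta\ge n\}$, modify $\theta$ from time $s_n$ onwards. At $s_n$, move to a maximizer $\bar\pi_n\in[0,1]$ of $\Psi_n$, and do not trade until $t_n$. If $\zeta=n$, restore the weight $\bar\pi_n$ at $t_n$ and continue optimally up to an error $d_n$. If $\zeta>n$, hold the position until $s_{n+1}$, and then sell it for good.

For large $n$, the costs of the trades at $s_n$ and $s_{n+1}$, the restoring trade and the holding periods reduce the expected logarithm by at most $Cd_n$ in total. The conditional expectation of $\log(V_1/W_{s_n})$, given $\mathcal F_{s_n}$ and $\zeta$, then satisfies:

| Event | Under $\theta$, at most | Under the modification, at least |
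|---|---|---|
| $\zeta=n$ | $\max\Psi_n-c\,\varepsilon_nP(E_n\mid\mathcal F_{s_n})+Cd_n$ | $\max\Psi_n-Cd_n$ |
| $n<\zeta<\infty$ | $C$ | $-Cd_n$ |
| $\zeta=\infty$ | $Cd_n$ | $-Cd_n$ |

The first upper bound follows from (18) and Lemma 5.5, and the second from (18). For the third, use (18) up to $\tau$. After $\tau$ the martingale $X_te^{-\mu(t-\tau)}$ lies in the spread, so $E[\log V_1\mid\mathcal F_\tau]\le\log W_\tau$ on $\{\zeta=\infty\}$.

Optimality of $\theta$ now gives $p_n\varepsilon_nP(A_n\cap E_n)\le Cd_n$. By (17), $P(A_n\cap E_n)\to0$, which contradicts (19). ∎
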